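# Sharp tensor train ranks of concentrated densities under stable polynomial transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concentrated density can be approximated by pulling it back through an inexact transport map and representing the result by tensor trains on spherical layers. We determine how far the ranks can compensate for a simple transport. We consider densities proportional to $e^{-nV}$ on $\mathbb R^d$, where $n\ge d$, $d$ is large, and $V$ is strongly convex with bounded derivatives of orders $2,\dots,s$. The transport may be any polynomial map of degree at most $p$ whose rescaled offset and bi-Lipschitz constants are at most exponential in $d$. Put $q=\min\{p,s-2\}$ and $K=d^{q+1}/n^q$. At any fixed $L^1$ accuracy below one, the worst-case sum of the ranks over all layers is $\exp(\Theta(K\log(en/d)))$ once $K$ exceeds a constant. The lower bound holds when the transport, the layers and the univariate functions are all optimized for the target. Consequently, ranks polynomial in $d$ suffice if and only if $n\gtrsim d^{1+1/q}$. Up to the constant, this is the range in which rank one already suffices.

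## 1. Overview

Eigel, Gruhlke and Marschall [1] approximate a concentrated density in two steps. An inexact transport map, typically affine or quadratic, pulls the density back to a *perturbed prior*. The perturbed prior is then approximated on spherical layers by tensor trains (TT) in polar coordinates. Their a priori estimate contains a low-rank truncation error that is left unquantified. They propose that work can be shifted between the two steps, so that a cruder transport is paid for by a richer discretization.

We determine the rate of this exchange in high dimension. The targets are proportional to $e^{-nV}$, where $n\ge d$ is the inverse noise variance and $V$ is strongly convex with bounded derivatives of orders $2,\dots,s$. We allow every transport of degree at most $p$ that is *stable*: after rescaling, its offset and its bi-Lipschitz constants are at most $e^{Ad}$, for an arbitrary fixed $A$. Let $r^*$ be the worst-case sum of the ranks over all layers that is needed for a fixed $L^1$ accuracy $\varepsilon<1$. Theorem 5.1 states that

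$$
\log r^*\asymp K\log\frac{en}{d},\qquad K=\frac{d^{q+1}}{n^q},\qquad q=\min\{p,s-2\},
$$

whenever $K$ exceeds a constant. If $d$ is large and $K$ is below another constant, then $r^*=1$.

The exchange is therefore one-sided. As long as the smoothness permits, raising the degree of the transport by one lowers the admissible $n$ by a power of $d$. Passing from rank one to any polynomial rank lowers it only by a constant factor.

The robustness of Laplace-based methods for small noise and fixed dimension was established in [2]. In growing dimension, the Laplace approximation has total variation error $O(d/\sqrt n)$ [3], and Katsevich [4] showed that this order is attained. The closest earlier work is by Katsevich and Katsevich [5]. They compose polynomial maps that push a Gaussian to the target with error $O(d^{L+1}/n^L)$, using $2L+1$ derivatives at the mode. Thresholds of the form $d^{q+1}\ll n^q$ are thus known as sufficient conditions, and our Lemma 3.1 is a variant of their iterative Gaussianization that keeps track of the degree. The lower bounds in [4] and those stated in [5] concern a specific approximation or expansion.

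On the tensor side, [6] gives upper bounds on the ranks of Gaussian densities. Lower bounds by mutual information, as in [7], concern exact representations in fixed coordinates. Adapted coordinates can reduce ranks drastically [8, 9], and an exact transport reduces them to one. The main new point here is a lower bound that survives the optimization over a whole class of nonlinear transports. It matches the upper bound, including the logarithm.

Our hard target is a Gaussian perturbed by a random form of degree $p+2$. Polynomial slices of dimension at most $2d/3$ cannot fill the space. From this fact we build, for each transport, a bounded test function that equals one on most of the target and is almost orthogonal to all low-rank functions. A decoupling argument then allows the transport to depend on the target.

Several ingredients are borrowed. The test function follows the generalized discrepancy method of communication complexity [10], and its construction uses an energy increment in the manner of [11]. The second moment computation is familiar from spiked tensor models [12]. Pigeonholing in the chain rule for information is used, for example, in [13].

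Section 2 fixes the densities, the transports and the format. Section 3 proves the upper bound. Section 4 proves a lower bound for finite families of coordinate systems, and Section 5 derives the main theorem. Section 6 discusses Bayesian inversion and variants of the format.

## 2. Density representation

Fix integers $p\ge1$ and $s\ge3$, and real numbers $A>0$ and $\varepsilon\in(0,1)$. For $n\ge d$ put

$$
q=\min\{p,s-2\},\qquad \tau=\sqrt{d/n},\qquad K=d\tau^{2q}\le d .
$$

Constants $c,C>0$ never depend on $d$ or $n$. We write $|\cdot|$ for Euclidean norms, also of tensors, and $\|\cdot\|$ for operator norms of multilinear maps. The centered open ball of radius $R$ is $B_R$, and $B=B_1$. Densities are identified with the measures they define.

### 2.1. Concentrated densities

**Definition 2.1 (potentials).** The class $\mathcal P_s$ consists of all $V\in C^s(\mathbb R^d)$ with $V(0)=0$, $\nabla V(0)=0$, $\nabla^2V(0)=I$ and, everywhere,

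$$
\tfrac12I\preceq\nabla^2V\preceq2I,\qquad \|\nabla^jV\|\le1\quad(3\le j\le s).
$$

We rescale the parameter by $\tau$ and consider the probability density

$$
f_V(y)\propto e^{-V_n(y)},\qquad V_n(y)=nV(\tau y).
$$

The Hessian of $V_n$ lies between $\frac d2I$ and $2dI$. Integration by parts gives $\mathbb E[y\cdot\nabla V_n]=d$ under $f_V$. This identity and the Brascamp–Lieb variance inequality [14] yield

$$
\tfrac12\le\mathbb E|y|^2\le2,\qquad \operatorname{Var}|y|\le2/d. \tag{2.1}
$$

### 2.2. Transport maps

**Definition 2.2 (stable transport).** Let $\kappa=e^{Ad}$. The class $\mathcal T_p$ consists of all polynomial maps $T\colon\mathbb R^d\to\mathbb R^d$ of degree at most $p$ with

$$
|T(0)|\le\kappa,\qquad \kappa^{-1}|x-x'|\le|T(x)-T(x')|\le\kappa|x-x'|\quad(x,x'\in B).
$$

For a diffeomorphism $\Psi$ onto an open subset of $\mathbb R^d$, we write $\Psi^*f=(f\circ\Psi)|\det D\Psi|$ for the pull-back. The push-forward of an integrable function $F$, extended by zero, is $\Psi_\#F$. For a probability density $f$,

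$$
\|f-\Psi_\#F\|_1=\|\Psi^*f-F\|_1+1-\int\Psi^*f. \tag{2.2}
$$

### 2.3. Layer based representation

As in [1], the polar coordinates are $\hat x=(\rho,\theta_0,\dots,\theta_{d-2})\in(0,1)\times(0,2\pi)\times(0,\pi)^{d-2}$, and $x=\Phi(\hat x)$ is given by

$$
x_1=\rho\cos\theta_0\prod_{i\ge1}\sin\theta_i,\qquad
x_2=\rho\prod_{i\ge0}\sin\theta_i,\qquad
x_{j+2}=\rho\cos\theta_j\prod_{i>j}\sin\theta_i\quad(j\ge1).
$$

The Jacobian $w=\rho^{d-1}\prod_{i\ge1}\sin^i\theta_i$ is a product of univariate weights. The outer radius is normalized to one, since a dilation can be absorbed into the transport.

**Definition 2.3 (layered tensor train).** Let $0=\rho_1<\dots<\rho_{L+1}=1$. A layered tensor train is a function

$$
\hat f(\hat x)=\sum_{\ell=1}^L\mathbf 1_{(\rho_\ell,\rho_{\ell+1})}(\rho)\,\mathbf G^\ell_1(\hat x_1)\cdots\mathbf G^\ell_d(\hat x_d).
$$

Each $\mathbf G^\ell_i$ is a matrix with at most $r_\ell$ rows and columns, and the product is a scalar. The entries are arbitrary functions that are integrable against the corresponding weight. The *total rank* is $r_1+\dots+r_L$.

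Given a transport $T$, the associated surrogate is $(T\circ\Phi)_\#(w\hat f)$. Let $r(V)$ be the least total rank for which some $T\in\mathcal T_p$ and some $\hat f$ satisfy

$$
\|f_V-(T\circ\Phi)_\#(w\hat f)\|_1\le\varepsilon,
$$

and put $r^*=\sup_{V\in\mathcal P_s}r(V)$.

The lower bound uses only the following property of the format.

**Definition 2.4 (splitting).** A *splitting of degree $P$* is a diffeomorphism $\Psi$ from a product $\mathcal U\times\mathcal V$ of open boxes onto an open subset of $\mathbb R^d$, with the following property. Each slice $\Psi(\mathcal U\times\{v\})$ and $\Psi(\{u\}\times\mathcal V)$ is contained in the image of a polynomial map of degree at most $P$ in at most $2d/3$ variables.

A function has *rank at most $r$* if it equals $\sum_{i=1}^rF_i(u)F_i'(v)$ with integrable factors.

**Lemma 2.5.** *Let $d\ge9$, and let $T$ be a polynomial map of degree at most $P$ that is a diffeomorphism from $B$ onto its image. Let $u$ denote the first $m=\lfloor d/2\rfloor$ polar coordinates and $v$ the others. Then $T\circ\Phi$ is a splitting of degree $P$, and the rank of $w\hat f$ is at most the total rank of $\hat f$.*

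*Proof.* The first $m$ components of $\Phi$ form a vector depending on $u$, times a scalar depending on $v$. The others form a vector depending on $v$, times $\rho$. Hence the slices of $\Phi$ lie in subspaces of dimension $m+1$ or $d-m+1$. Both numbers are at most $2d/3$. The second claim holds because $w$ is a product and the layer indicators depend only on $u$. ∎

## 3. Low-rank approximation of the perturbed prior

We first construct a transport of degree $q$ whose perturbed prior has a small logarithmic gradient relative to a Gaussian.

**Lemma 3.1 (normal form).** *Let $R\ge1$ and $V\in\mathcal P_s$. There is a polynomial map $S$ of degree at most $q$ with $|S(x)-x|\le\frac12$ and $\|DS(x)-I\|\le\frac12$ on $\overline{B_R}$, such that*

$$
\mathcal E(x)=\tau^{-2}V(\tau S(x))-\tfrac1d\log\det DS(x)-\tfrac12|x|^2
$$

*satisfies $|\nabla\mathcal E|\le C\tau^q$ on $B_R$. The constant depends only on $q$ and $R$.*

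*Proof.* The identity map gives $|\nabla\mathcal E(x)|\le|x|$. We may therefore assume that $\tau$ is small in terms of $q$ and $R$.

Call a polynomial with scalar, vector or matrix values *tame* if its degree and its supremum on $B$ are bounded in terms of $q$ alone. Matrices carry the operator norm. Restriction to lines and polarization show that the multilinear forms of its homogeneous parts are then bounded in the same sense. Hence tameness is preserved by taking homogeneous parts, sums, products, compositions, gradients, Jacobians and the normalized trace $d^{-1}\operatorname{tr}$.

Let $\bar V$ be the Taylor polynomial of $V$ of degree $q+1$, and define $\bar{\mathcal E}$ with $\bar V$ in place of $V$. We use the ansatz

$$
S(x)=x+\sum_{j=1}^{q-1}\tau^jS_j(x),\qquad \deg S_j\le j+1,
$$

and the series

$$
\log\det(I+M)=\sum_{m\ge1}\frac{(-1)^{m+1}}m\operatorname{tr}M^m,\qquad M=DS-I.
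$$

The coefficient of $\tau^0$ in $\bar{\mathcal E}$ vanishes. For $1\le j<q$, the coefficient of $\tau^j$ is

$$
x\cdot S_j-d^{-1}\operatorname{div}S_j+Q_j. \tag{3.1}
$$

Here $Q_j$ has degree at most $j+2$ and depends only on $\bar V,S_1,\dots,S_{j-1}$. It is tame if these are tame.

If $Q$ is tame and homogeneous of degree $m\ge1$, the field $Y=\nabla Q/m$ satisfies

$$
x\cdot Y-d^{-1}\operatorname{div}Y=Q-(md)^{-1}\Delta Q .
$$

The last term is tame and has lower degree. Eliminating homogeneous parts from the top degree down, we find a tame $S_j$ for which (3.1) is constant in $x$.

For small $\tau$, the stated bounds on $S$ follow. What remains of $\bar{\mathcal E}$, apart from a constant, has two parts. The first is a bounded number of tame polynomials multiplied by powers $\tau^j$ with $j\ge q$. The second is the part $m\ge q$ of the logarithmic series, whose gradient is at most $\sum_{m\ge q}\|M\|^{m-1}\|\nabla M\|\le C\tau^q$. Thus $|\nabla\bar{\mathcal E}|\le C\tau^q$ on $B_R$.

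Finally, $q+2\le s$ implies $|\nabla(V-\bar V)(y)|\le|y|^{q+1}$. Hence $|\nabla(\mathcal E-\bar{\mathcal E})|\le\tau^{-1}\|DS\|\,|\tau S|^{q+1}\le C\tau^q$. ∎

**Proposition 3.2 (upper bound).** *There is $C\ge1$, depending only on $q,A,\varepsilon$, such that for $n\ge d\ge C$,*

$$
r^*\le\binom{d+2D}{d},\qquad D=\lfloor CK\rfloor .
$$

*One layer and a nonnegative surrogate suffice.*

*Proof.* Choose $R>2$ with $2(R-\frac32)^{-2}\le\varepsilon/2$, and take $S$ from Lemma 3.1. Let $\gamma$ be the density of $\mathcal N(0,I/d)$. On $B_R$, the density $S^*f_V$ is proportional to $e^{-d\mathcal E}\gamma$.

Let $\chi\colon\mathbb R^d\to[0,1]$ be $1$-Lipschitz, equal to one on $B_{R-1}$ and zero outside $B_R$. Put $\phi=\chi\sqrt{S^*f_V/\gamma}$. The contraction principle shows that $S(\overline{B_{R-1}})\supset B_{R-3/2}$. By (2.1) and Markov's inequality,

$$
\|f_V-S_\#(\gamma\phi^2)\|_1\le\varepsilon/2 .
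$$

Moreover, $\|\phi\|_{L^2(\gamma)}\le1$ and $d^{-1}\int|\nabla\phi|^2\gamma\le2/d+C'K$.

The last integral, with its factor $d^{-1}$, is the sum over $j$ of $j$ times the squared norm of the Hermite component of degree $j$. The projection $\phi_D$ onto polynomials of degree at most $D$ therefore satisfies

$$
\|\gamma\phi^2-\gamma\phi_D^2\|_1\le2\|\phi-\phi_D\|_{L^2(\gamma)}\le2\left(\frac{2/d+C'K}{D+1}\right)^{1/2}\le\frac\varepsilon2
$$

if $C$ is large.

The function $\gamma\phi_D^2$ is a combination of at most $\binom{d+2D}d$ functions $x^\alpha e^{-d|x|^2/2}$. In polar coordinates, each of them is a product of univariate functions. Restrict to $B_R$ and take $T(x)=S(Rx)$, which belongs to $\mathcal T_p$ for large $d$. ∎

## 4. Lower error estimates

In this section we fix integers $k\ge3$ and $P\ge1$, and put $N=d^k$. Let $\mu$ be any rotation-invariant probability density supported in

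$$
\Omega=\{y:\tfrac12\le|y|\le2\}.
$$

We assume $\lambda_0\le\lambda\le d/\lambda_0$. The large constant $\lambda_0$ will be increased finitely many times, independently of $d$, $\lambda$ and $\mu$. Put

$$
\varrho=(\lambda/d)^{1/4},\qquad \zeta=\varrho^\lambda .
$$

For a tensor $g\in\mathbb R^N$, define

$$
W_g(y)=\exp\Big(\sqrt\lambda\,\langle g,y^{\otimes k}\rangle-\frac\lambda2|y|^{2k}\Big),\qquad Z_g=\int W_g\mu,\qquad \pi_g=\frac{W_g\mu}{Z_g}.
$$

We show that, for a Gaussian $g$, the density $\pi_g$ has large approximate rank in every member of a large family of splittings.

### 4.1. Slices and nearly orthogonal tensors

We use Warren's theorem in the form of [15, Corollary 2.1]: if $M\ge m$, then $M$ real polynomials of degree at most $P$ in $m$ variables attain at most $(8ePM/m)^m$ sign vectors in $\{-,0,+\}^M$.

**Lemma 4.1 (thin slices).** *There is $\delta\in(0,1)$, depending only on $P$, with the following property. Let $d\ge12$, and let $Q\colon\mathbb R^m\to\mathbb R^d$ be a polynomial map of degree at most $P$ with $m\le2d/3$. A uniformly distributed unit vector lies within distance $4\delta$ of the cone $\mathbb R\cdot Q(\mathbb R^m)$ with probability at most $e^{-d}$.*

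*Proof.* The cone is the image of a polynomial map of degree at most $P+1$ in $\lfloor3d/4\rfloor$ variables. Divide $\mathbb R$ into $M\ge2$ intervals of equal standard Gaussian measure, and $\mathbb R^d$ into the resulting boxes. By Warren's theorem, the cone meets at most $(CPM)^{3d/4}$ boxes, with an absolute constant $C$.

Let $X$ be standard Gaussian. For any box $I_1\times\dots\times I_d$, the probability that $X$ lies within $\sqrt d/M$ of it is at most

$$
e^d\prod_{i=1}^d\mathbb E\,e^{-M^2\operatorname{dist}(X_i,I_i)^2}\le(2e/M)^d .
$$

Put $\delta=1/(12M)$. If $X/|X|$ is within $4\delta$ of the cone and $|X|\le3\sqrt d$, then $X$ is within $\sqrt d/M$ of the cone. The probability in question is therefore at most

$$
(CPM)^{3d/4}(2e/M)^d+e^{-2d}.
$$

This is at most $e^{-d}$ if $M$ is large in terms of $P$. ∎

For a splitting $\Psi$ of degree $P$, write $\hat\mu=\Psi^*\mu$. Let $\alpha(u)$ and $\beta(v)$ be its marginals, which have mass at most one. Given $1\le\Lambda\le1/\zeta$, put

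$$
G_+=\{\hat\mu>\Lambda\alpha\beta\},\qquad b=2^{-k}\delta^2 .
$$

**Lemma 4.2 (nearly orthogonal tensors).** *There are a measurable set $G$, disjoint from $G_+$, and a measurable field of unit tensors $\varphi\colon G\to\mathbb R^N$ with the following properties.*

1. *$\hat\mu((G\cup G_+)^c)\le3/\Lambda$.*
2. *$\langle\varphi,\Psi^{\otimes k}\rangle\ge b$ on $G$.*
3. *Consider the quadruples $(u,u',v,v')$ with $\{u,u'\}\times\{v,v'\}\subset G$. Outside a set of $\alpha\otimes\alpha\otimes\beta\otimes\beta$-measure at most $6\zeta$, the four tensors $\varphi(u,v)$, $\varphi(u,v')$, $\varphi(u',v)$, $\varphi(u',v')$ have pairwise inner products of modulus at most $\varrho/\delta$.*

*Proof.* Let

$$
G_0=\{\hat\mu>0,\ \Lambda^{-1}\alpha\beta\le\hat\mu\le\Lambda\alpha\beta\}.
$$

Then $\hat\mu((G_0\cup G_+)^c)\le1/\Lambda$. On $G_0$ we have $\Psi\in\Omega$, and we put $\omega=\Psi/|\Psi|$.

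*Step 1: removing common directions.* Fix $u$. To each $v$ with $(u,v)\in G_0$ we attach a subspace $\mathcal L(v)$, initially $\{0\}$. Let $\xi(u,v)$ be the component of $\omega(u,v)$ orthogonal to $\mathcal L(v)$.

Suppose that some unit vector $e$ satisfies

$$
\beta\{v:|\langle\xi(u,v),e\rangle|>\varrho\}>\zeta. \tag{4.1}
$$

For all $v$ in this set, replace $\mathcal L(v)$ by $\mathcal L(v)+\mathbb Re$, and repeat. Condition (4.1) is open in $e$. We may thus always take the first admissible $e$ from a fixed dense sequence, which makes the construction measurable in $u$.

Each replacement lowers $|\xi(u,v)|^2$ by more than $\varrho^2$. Hence each $v$ is affected at most $\varrho^{-2}$ times, and the procedure stops after at most $\varrho^{-2}\zeta^{-1}$ rounds. At the end, (4.1) fails for every $e$.

*Step 2: the residual is rarely small.* Let $\mathcal B=\{(u,v)\in G_0:|\xi(u,v)|\le\delta\}$. For fixed $u$, at most $(2\varrho^{-2}\zeta^{-1})^{\varrho^{-2}}$ subspaces occur. Each has dimension at most $\varrho^{-2}$, so its unit ball has a $\delta$-net of size at most $(3/\delta)^{\varrho^{-2}}$.

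The section $\mathcal B_u$ can therefore be partitioned into at most

$$
N_0=\big(6\delta^{-1}\varrho^{-2}\zeta^{-1}\big)^{\varrho^{-2}}
$$

classes, on each of which the values of $\omega$ have diameter at most $4\delta$. Since $\lambda=d\varrho^4$, for large $\lambda_0$ we have

$$
\log N_0\le2d\varrho^2\log(1/\varrho)\le d/10,\qquad \log\Lambda\le d/10 .
$$

Two applications of the Cauchy–Schwarz inequality give

$$
(\alpha\otimes\beta)(\mathcal B)^2\le N_0\int\alpha(u)\beta(v)\beta(v')\,\mathbf 1\{|\omega(u,v)-\omega(u,v')|\le4\delta\},
$$

where the integral is restricted to $(u,v),(u,v')\in G_0$.

For fixed $v'$, all vectors $\omega(u,v')$ lie in the cone over the single slice $\Psi(\mathcal U\times\{v'\})$. Moreover, $\alpha\beta\le\Lambda\hat\mu$ on $G_0$. By Lemma 4.1 and the rotation invariance of $\mu$, the integral over $(u,v)$ is at most $\Lambda e^{-d}$. Consequently,

$$
\hat\mu(\mathcal B)\le\Lambda(N_0\Lambda e^{-d})^{1/2}\le e^{-3d/10}\le1/\Lambda .
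$$

*Step 3: the tensors.* Exchanging the roles of $u$ and $v$ gives a second residual $\xi'$ and a set $\mathcal B'$. Put $G=G_0\setminus(\mathcal B\cup\mathcal B')$ and

$$
\varphi=\frac{\xi}{|\xi|}\otimes\frac{\xi'}{|\xi'|}\otimes\omega^{\otimes(k-2)} .
$$

Property 1 follows from Step 2. Property 2 follows from $\langle\xi,\omega\rangle=|\xi|^2$, the same identity for $\xi'$, and $|\Psi|\ge\frac12$.

For property 3, we bound the exceptional set of each of the six pairs by $\zeta$. For a pair with the same $u$, we use the first tensor factor and the failure of (4.1) with $e=\xi(u,v)/|\xi(u,v)|$. For a pair with the same $v$, we use the second factor.

For a diagonal pair, we use the third factor. The bound $\alpha\beta\le\Lambda\hat\mu$ and the spherical cap estimate show that $|\langle\omega(u,v),\omega(u',v')\rangle|>\varrho$ on a set of measure at most

$$
2\Lambda^2e^{-d\varrho^2/2}\le2\zeta^{-2}e^{-\lambda/(2\varrho^2)}\le\zeta .
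$$

This proves property 3. ∎

### 4.2. A test function

**Lemma 4.3 (small discrepancy).** *Let $3\le a\le\sqrt\lambda$. There is a measurable $h\colon\mathbb R\to[-1,1]$, equal to one on $[a,\infty)$, with the following property. In the setting of Lemma 4.2, let $z\in\mathbb R^N$ be standard Gaussian and put*

$$
\psi=\mathbf 1_G\,h(\langle z,\varphi\rangle).
$$

*Regarded as an integral operator from $L^2(\beta)$ to $L^2(\alpha)$, this kernel satisfies $\mathbb E\|\psi\|_{\rm op}^4\le7\varrho^{a^2/20}$.*

*Proof.* Let $\gamma_1$ be the standard Gaussian measure on $\mathbb R$, and put $D=\lfloor a^2/10\rfloor$. Polynomials $Q$ of degree at most $D$ satisfy $\|Q\|_{L^4(\gamma_1)}\le3^{D/2}\|Q\|_{L^2(\gamma_1)}$ by hypercontractivity [16, Theorem 5.10]. Hölder's inequality then gives $\|Q\|_{L^2(\gamma_1)}\le3^D\|Q\|_{L^1(\gamma_1)}$. Hence

$$
\int_a^\infty|Q|\,d\gamma_1\le e^{-a^2/4}3^D\|Q\|_{L^1(\gamma_1)}\le\tfrac12\|Q\|_{L^1(\gamma_1)} .
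$$

The functional $Q\mapsto-\int_a^\infty Q\,d\gamma_1$ thus has norm at most one with respect to $L^1((-\infty,a),\gamma_1)$. By the Hahn–Banach theorem, it is represented by a function on $(-\infty,a)$ that is bounded by one. Extending this function by the value one gives an $h$ that is orthogonal in $L^2(\gamma_1)$ to all polynomials of degree at most $D$.

The operator norm is at most the Schatten $4$-norm, so

$$
\|\psi\|_{\rm op}^4\le\int\psi(u,v)\psi(u,v')\psi(u',v)\psi(u',v')\,d\alpha\,d\alpha\,d\beta\,d\beta .
$$

For a non-exceptional quadruple in Lemma 4.2, the integrand is $h(Y_1)\cdots h(Y_4)$. The $Y_i$ are standard and jointly Gaussian, with correlations of modulus at most $\varrho/\delta\le1/8$. The projection of $Y_1$ onto the span of $Y_2,Y_3,Y_4$ therefore has norm at most $2\varrho/\delta\le\varrho^{1/2}$.

Since $h$ has no Hermite components of degree at most $D$, Mehler's formula gives

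$$
\big\|\mathbb E[h(Y_1)\mid Y_2,Y_3,Y_4]\big\|_{L^2}\le\varrho^{(D+1)/2}\le\varrho^{a^2/20}.
$$

This bounds the expectation of the integrand. The exceptional quadruples contribute at most $6\zeta\le6\varrho^{a^2/20}$. ∎

### 4.3. Decoupling the coordinates from the density

Lemma 4.3 needs a Gaussian tensor that is independent of the splitting. The next two lemmas provide one even when the splitting is chosen after $g$.

**Lemma 4.4 (decoupling).** *Let $g\in\mathbb R^N$ be standard Gaussian, and let $\Theta$ be a measurable function of $g$ with at most $e^{A_1N}$ values. Let $\eta\in(0,1)$ and $\sigma_0=\eta^{\lceil2A_1/\eta^2\rceil}$. There are $\sigma\in[\sigma_0,1)$ and, on an extended probability space, standard Gaussian tensors $g_0,z$ such that:*

1. *$(g,g_0)$ is jointly Gaussian with cross-covariance $\sqrt{1-\sigma^2}\,I$;*
2. *$z$ is independent of $(\Theta,g_0)$;*
3. *$g'=\sqrt{1-\sigma^2}\,g_0+\sigma z$ satisfies $\mathbb E|g-g'|^2\le9\eta^2\sigma^2N$.*

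*Proof.* Write $g=\sqrt{1-\eta^2}\sum_{i\ge0}\eta^iz_i$ with independent standard Gaussian $z_i$. The chain rule for mutual information gives

$$
\sum_{j\ge1}I(z_j;\Theta\mid z_{<j})\le A_1N .
$$

Hence some $j$ with $1\le j\le\lceil2A_1/\eta^2\rceil$ contributes at most $\eta^2N/2$. This term is the expected relative entropy, with respect to the standard Gaussian, of the law of $z_j$ given $(\Theta,z_{<j})$.

Talagrand's inequality [17] states that the squared $2$-Wasserstein distance to the standard Gaussian is at most twice the relative entropy. Applying it conditionally, we obtain a standard Gaussian $z$, independent of $(\Theta,z_{<j})$, with $\mathbb E|z-z_j|^2\le\eta^2N$.

Put $\sigma=\eta^j$, and define $g_0$ by $\sqrt{1-\sigma^2}\,g_0=\sqrt{1-\eta^2}\sum_{i<j}\eta^iz_i$. Then properties 1 and 2 hold, and

$$
g-g'=\sigma\big(\sqrt{1-\eta^2}-1\big)z_j+\sigma(z_j-z)+\sqrt{1-\eta^2}\sum_{i>j}\eta^iz_i .
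$$

Each of the three terms has $L^2$ norm at most $\eta\sigma\sqrt N$. ∎

**Lemma 4.5 (stability of the density).** *In the setting of Lemma 4.4, with probability at least $9/10$,*

$$
Z_g,\ Z_{g'}\ge\tfrac12,\qquad \mathrm{KL}(\pi_g\|\pi_{g'})\le C_k\,\eta\,\sigma^2\lambda .
$$

*The constant $C_k$ depends only on $k$.*

*Proof.* Let $R=y\cdot y'$ for independent $y,y'$ with density $\mu$. Then $|R|\le4$ and $\mathbb P(|R|>t)\le2e^{-dt^2/32}$. For large $\lambda_0$ we have $\lambda|R|^k\le dR^2/128$, and therefore

$$
\mathbb E\big[|R|^je^{\lambda|R|^k}\big]\le Cd^{-j/2}\qquad(j=k,\,2k).
$$

For fixed $y,y'$, Gaussian integration gives

$$
\mathbb E[W_g(y)W_g(y')]=e^{\lambda R^k},\qquad \mathbb E[W_g(y)W_{g_0}(y')]=e^{\sqrt{1-\sigma^2}\,\lambda R^k}.
$$

These two values differ by at most $\sigma^2\lambda|R|^ke^{\lambda|R|^k}$. With $M_g=\int y^{\otimes k}W_g\mu$, we obtain

$$
\begin{aligned}
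\mathbb E(Z_g-1)^2&\le C\lambda d^{-k/2}\le Cd^{-1/2}, &\qquad \mathbb E|M_g|^2&\le Cd^{-k/2},\\
\mathbb E(Z_g-Z_{g_0})^2&\le C\sigma^2\lambda d^{-k/2}, &\qquad \mathbb E|M_g-M_{g_0}|^2&\le C\sigma^2\lambda d^{-k}.
\end{aligned}
$$

Put $m_g=M_g/Z_g$. On the event $Z_g,Z_{g_0}\ge\frac12$,

$$
|m_g-m_{g_0}|\le2|M_g-M_{g_0}|+4|M_{g_0}|\,|Z_g-Z_{g_0}| .
$$

The right-hand side has expectation at most $C\sigma\sqrt{\lambda/N}$.

The pair $(g',g_0)$ has the same law as $(g,g_0)$. By Markov's inequality, with probability at least $9/10$ all three normalizing constants are at least $\frac12$ and

$$
|m_g-m_{g'}|\le C\sigma\sqrt{\lambda/N},\qquad |g-g'|\le C\eta\sigma\sqrt N .
$$

The claim follows from the identity

$$
\mathrm{KL}(\pi_g\|\pi_{g'})+\mathrm{KL}(\pi_{g'}\|\pi_g)=\sqrt\lambda\,\langle g-g',m_g-m_{g'}\rangle. \qquad ∎
$$

### 4.4. Families of splittings

**Proposition 4.6 (uniform lower bound).** *Let $A_1>0$ and $\varepsilon_1\in(0,1)$. There are $c,\lambda_0>0$, depending only on $k,P,A_1,\varepsilon_1$, such that the following holds for $\lambda_0\le\lambda\le d/\lambda_0$. Let $\mathcal S$ be a family of at most $e^{A_1N}$ splittings of degree $P$, and let $g$ be standard Gaussian. With probability at least $1/2$,*

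$$
\|\pi_g-\Psi_\#F\|_1>\varepsilon_1
$$

*for all $\Psi\in\mathcal S$ and all $F$ of rank at most $(d/\lambda)^{c\lambda}$.*

*Proof.* Choose $\eta\in(0,1)$ with $16C_k\eta/b^2\le(1-\varepsilon_1)/8$. Take $\sigma_0$ from Lemma 4.4 and put $c=b^2\sigma_0^2/12800$.

For each splitting, the infimum of the error over all admissible $F$ is continuous in $g$. Let $\Theta(g)$ be the first splitting in $\mathcal S$ that minimizes this infimum. Apply Lemma 4.4 to $\Theta$ and put

$$
a=\tfrac12b\sigma\sqrt\lambda,\qquad \Gamma=\varrho^{-a^2/800},\qquad \Lambda=\Gamma^4 .
$$

Then $\Lambda\le1/\zeta$ and $\Gamma\ge(d/\lambda)^{c\lambda}$. By increasing $\lambda_0$, we can make $a$ and $\Gamma e^{-4^k\lambda}$ arbitrarily large.

Construct $G$ and $\varphi$ for every member of $\mathcal S$ by Lemma 4.2. From now on, $\Psi=\Theta(g)$, and $\psi$ is the kernel of Lemma 4.3 built from $\Psi$ and $z$.

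*Step 1: a good event.* Put $E_1=G\cap\{\langle z,\varphi\rangle<a\}$, and condition on $(\Theta,g_0)$. For $y\in\Psi(G)$, write

$$
W_{g'}(y)=W^0(y)\exp\Big(\sigma\sqrt\lambda\,\langle z,y^{\otimes k}\rangle-\frac{\sigma^2\lambda}2|y|^{2k}\Big).
$$

Here $W^0$ depends only on $g_0$, and $\mathbb E\int W^0\mu=1$. Weighting by the second factor shifts the mean of $z$ by $\sigma\sqrt\lambda\,y^{\otimes k}$. By property 2 of Lemma 4.2, this shifts the standard normal variable $\langle z,\varphi\rangle$ by at least $2a$. Hence

$$
\mathbb E\int_{\Psi(E_1)}W_{g'}\mu\le e^{-a^2/2}.
$$

We also have $\mathbb E\int W_g^2\mu\le e^{4^k\lambda}$. Since $z$ is independent of $\Psi$, Lemma 4.3 gives $\mathbb E\|\psi\|_{\rm op}^4\le7\Gamma^{-40}$.

By Markov's inequality, with probability at least $6/10$ the conclusions of Lemma 4.5 hold together with

$$
\int_{\Psi(E_1)}W_{g'}\mu\le10e^{-a^2/2},\qquad \int W_g^2\mu\le10e^{4^k\lambda},\qquad \|\psi\|_{\rm op}\le\Gamma^{-8}. \tag{4.2}
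$$

We work on this event. Then $\pi_{g'}(\Psi(E_1))\le e^{-a^2/4}$ for large $a$. The entropy inequality $\pi(E)\log(1/\pi'(E))\le\mathrm{KL}(\pi\|\pi')+\log2$ yields

$$
\pi_g(\Psi(E_1))\le\frac{1-\varepsilon_1}8+\frac3{a^2}. \tag{4.3}
$$

*Step 2: truncating a low-rank function.* Let $F$ have rank $r\le\Gamma$. We may assume $\|F\|_1\le2$, since otherwise the error exceeds one.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Applied to the span of the first factors in $L^1(\mathcal U)$, it gives

$$
F=\sum_{i=1}^rF_i(u)F_i'(v),\qquad \|F_i\|_1=1,\qquad |F_i'(v)|\le\|F(\cdot,v)\|_1 .
$$

Define the rectangle

$$
\mathcal R=\Big\{u:\sum_i|F_i(u)|\le r\Gamma\alpha(u)\Big\}\times\Big\{v:\|F(\cdot,v)\|_1\le2\Gamma\beta(v)\Big\}.
$$

Markov's inequality gives $\hat\mu(\mathcal R^c)\le2/\Gamma$. On $\mathcal R$ we have $|F_i|\le r\Gamma\alpha$, $|F_i'|\le2\Gamma\beta$ and $|F|\le2r\Gamma^2\alpha\beta$.

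Put $\chi=\mathbf 1_{\mathcal R}(\psi+\mathbf 1_{G_+})$. Then $|\chi|\le1$, because $G$ and $G_+$ are disjoint. Since $(\alpha\otimes\beta)(G_+)\le1/\Lambda$,

$$
\Big|\int\chi F\Big|\le2r^2\Gamma^2\|\psi\|_{\rm op}+\frac{2r\Gamma^2}\Lambda\le\frac4\Gamma. \tag{4.4}
$$

*Step 3: testing the error.* Let $E_2=\mathcal R^c\cup(G\cup G_+)^c$, so that $\hat\mu(E_2)\le5/\Gamma$. By (4.2) and the Cauchy–Schwarz inequality,

$$
\pi_g(\Psi(E_2))\le2\big(50e^{4^k\lambda}/\Gamma\big)^{1/2}. \tag{4.5}
$$

Outside $E_1\cup E_2$ we have $\chi=1$. Test $\pi_g-\Psi_\#F$ against the function that equals $\chi\circ\Psi^{-1}$ on the image of $\Psi$ and one elsewhere. For large $\lambda_0$, estimates (4.3)–(4.5) give

$$
\|\pi_g-\Psi_\#F\|_1\ge1-2\pi_g(\Psi(E_1\cup E_2))-\frac4\Gamma\ge\frac{1+\varepsilon_1}2 .
$$

This holds for every admissible $F$. Since $\Psi$ is the best splitting for $g$, it holds for every member of $\mathcal S$. ∎

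## 5. Sharp rank bounds

We now realize $\pi_g$ within the class $\mathcal P_s$ and pass from finite families to all stable transports.

**Theorem 5.1 (rank versus transport degree).** *There are $c,C>0$, depending only on $p,s,A,\varepsilon$, such that the following statements hold for $n\ge d\ge C$, with $q=\min\{p,s-2\}$ and $K=d^{q+1}/n^q$.*

1. *$\log r^*\le CK\log(en/d)$. If $K\le c$, then $r^*=1$.*
2. *If $K\ge C$, then $\log r^*\ge cK\log(en/d)$.*
3. *Fix $P\ge1$. Statement 2 remains true, with constants depending also on $P$, if $\mathcal T_p$ is replaced by any set of at most $\exp(Ad^{p+2})$ polynomial maps of degree at most $P$ that are diffeomorphisms from $B$ onto their images.*

*Proof.* Statement 1 follows from Proposition 3.2. Indeed, $D=0$ for small $K$. For $D\ge1$,

$$
\log\binom{d+2D}d\le2D\log\Big(e+\frac{ed}{2D}\Big)\le CK\log\frac{ed}K\le CqK\log\frac{en}d .
$$

*Statement 3.* Let $k=p+2$ and $H_g(y)=\langle g,y^{\otimes k}\rangle$. On $B$ we have $|y^{\otimes k}-y'^{\otimes k}|\le k|y-y'|$. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup_B|H_g|\le2k\sqrt d$. With probability at least $3/4$,

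$$
\sup_B|H_g|\le8k\sqrt d. \tag{5.1}
$$

Fix a smooth function $\chi$ that equals one on $[0,4]$ and zero on $[9,\infty)$, and put

$$
U_g(y)=d^{-1/2}\chi(|y|^2)H_g(y).
$$

Under (5.1), polarization shows that all derivatives of $U_g$ up to order $s$ are bounded in operator norm, in terms of $k$ and $s$ alone.

Let $\nu=1$ if $q=p$, and $\nu=\tau$ otherwise. In the second case $q+2=s$, so in both cases $\nu^{q+2-j}\le1$ for all $j\le s$. For a small constant $c_0$, the potential

$$
V(\vartheta)=\tfrac12|\vartheta|^2-c_0\,\nu^{q+2}U_g(\vartheta/\nu)
$$

thus belongs to $\mathcal P_s$. For $|y|\le2$,

$$
V_n(y)=\frac d2|y|^2-\sqrt\lambda\,H_g(y),\qquad \lambda=c_0^2K .
$$

Choose $\mu\propto\mathbf 1_\Omega\exp(-\frac d2|y|^2+\frac\lambda2|y|^{2k})$, which does not depend on $g$. Then $\pi_g$ is the density $f_V$ conditioned on $\Omega$. By (2.1) and Chebyshev's inequality, $\|f_V-\pi_g\|_1\le C/d$.

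By Lemma 2.5, the given transports define a family of splittings. Apply Proposition 4.6 to it with $A_1=A$ and $\varepsilon_1=(1+\varepsilon)/2$. We may assume $c_0^2\le\min\{1/\lambda_0,1/e\}$. Then $\lambda\le d/\lambda_0$, and $\lambda\ge\lambda_0$ once $K\ge C$.

Some $g$ satisfies both (5.1) and the conclusion of Proposition 4.6. For the corresponding $V$ and large $d$, every surrogate with error at most $\varepsilon$ has total rank greater than $(d/\lambda)^{c\lambda}$. Since $d/\lambda=c_0^{-2}(n/d)^q\ge en/d$, statement 3 follows.

*Statement 2.* Equip the polynomial maps of degree at most $p$ with the norm $\sup_B(|T|+\|DT\|)$. This space has dimension at most $(p+1)d^{p+1}$, and $\mathcal T_p$ lies in its ball of radius $3\kappa$. A maximal $(d^2\kappa)^{-1}$-separated subset $\mathcal T'\subset\mathcal T_p$ therefore has at most

$$
(1+6d^2\kappa^2)^{(p+1)d^{p+1}}\le\exp(A'd^{p+2})
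$$

elements, where $A'$ depends only on $A$ and $p$.

Let $T\in\mathcal T_p$ and $T'\in\mathcal T'$ be within distance $(d^2\kappa)^{-1}$. On $B$, both maps are bounded by $2\kappa$ and their inverse Jacobians by $\kappa$. Also, $|\nabla V_n(y)|\le2d|y|$. For every $V\in\mathcal P_s$ it follows that, on $B$,

$$
|V_n\circ T-V_n\circ T'|\le\frac4d,\qquad \big|\log|\det DT|-\log|\det DT'|\big|\le\frac1d .
$$

The two pull-backs of $f_V$ thus agree up to a factor $e^{\pm5/d}$. By (2.2), replacing $T$ by $T'$ while keeping $\hat f$ changes the error by at most $20/d$.

Statement 3, applied to $\mathcal T'$ with $P=p$, with $A'$ in place of $A$ and with accuracy $(1+\varepsilon)/2$, proves statement 2. ∎

**Corollary 5.2 (polynomial ranks).** *Let $n=n(d)\ge d$. As $d\to\infty$, the rank $r^*$ is bounded by a polynomial in $d$ if and only if*

$$
\liminf_{d\to\infty}\frac{n}{d^{1+1/q}}>0 .
$$

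*Proof.* The condition says that $K$ is bounded. The quantity $K\log(en/d)$ is comparable to $K\log(ed/K)$, which increases with $K\in(0,d]$. It is $O(\log d)$ if $K$ is bounded. Along a subsequence with $K\to\infty$, it eventually exceeds every fixed multiple of $\log d$. Now apply Theorem 5.1. ∎

## 6. Applications

### 6.1. Bayesian inversion

Every density considered here is a posterior of the kind treated in [1]. For $V\in\mathcal P_s$ and $n>2$, put

$$
M(\vartheta)=2\int_0^1(1-t)\nabla^2V(t\vartheta)\,dt,\qquad \mathcal G(\vartheta)=\big(M(\vartheta)-n^{-1}I\big)^{1/2}\vartheta .
$$

Taylor's formula gives $nV(\vartheta)=\frac n2|\mathcal G(\vartheta)|^2+\frac12|\vartheta|^2$. Hence $e^{-nV}$ is, up to normalization, the posterior for the forward map $\mathcal G$, a standard Gaussian prior, noise covariance $I/n$ and data $\mathcal G(0)=0$.

For example, let $s\ge4$ and $n=d^{7/4}$. With the best stable affine transport, the worst-case total rank is $\exp(\Theta(d^{1/4}\log d))$. With a quadratic transport, it equals one for large $d$. At $n=d^{5/4}$, stable quadratic transports in turn require total rank $\exp(\Theta(d^{1/2}\log d))$.

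### 6.2. Variants of the format

**Remark 6.1 (finite precision and compositions).** A map of degree $p$ has $O(d^{p+1})$ coefficients. Statement 3 of Theorem 5.1 therefore covers all such diffeomorphisms whose coefficients are stored with $O(d)$ bits each, however badly conditioned they are. It also covers compositions of a fixed number of such maps.

**Remark 6.2 (outer layer).** The surrogate in [1] has a Gaussian piece outside the layers. Removing a piece of mass $\varepsilon'$ changes the error by at most $\varepsilon'$. The lower bounds thus apply whenever this mass is at most a fixed $\varepsilon'<1-\varepsilon$. Under the same proviso, the Cauchy–Schwarz and Pinsker inequalities transfer them to sufficiently small fixed Hellinger and Kullback–Leibler errors.

**Remark 6.3 (squared tensor trains).** The square of a layered tensor train of total rank $r$ with square-integrable entries has total rank at most $r^2$. The lower bounds therefore also hold if the square root of the perturbed prior is approximated, as in [18].

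## 7. Conclusion

For strongly convex potentials with bounded derivatives of orders $2,\dots,s$, and for stable transports of degree $p$, we determined the logarithm of the worst-case total rank up to constant factors once $K$ exceeds a constant. The degree and the smoothness fix the threshold $n\asymp d^{1+1/q}$. Layers and polynomial ranks can change only its constant.

The results concern representability in the worst case and at fixed accuracy. The hard potentials couple all variables, so the lower bound says nothing about posteriors with sparse or decaying interactions. The upper bound does not analyze a reconstruction from samples. Three questions remain open:

- whether the stability bound $e^{Ad}$ can be dropped for transports with real coefficients;
- how $r^*$ depends on the accuracy $\varepsilon$;
- whether the same rank bounds hold when every layer has its own transport.
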